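\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\emon}{\varepsilon_{\mathrm{mon}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{The Leakage Envelope of the Gaussian Mechanism: A Counterexample and a Short Proof for Monotone Post-Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Saeidian (arXiv:2601.08986) states that, under a bound on the posterior variance of an unbounded secret, the deterministic \emph{pointwise maximal leakage} (PML) envelope of the Gaussian mechanism equals $\log(2/\delta)$ for small failure probabilities $\delta$. This theorem is false as stated, so no proof of it at full strength exists. We show that the envelope is infinite for every unbounded secret and every $\delta\in(0,1)$. We then prove that the formula is correct when the post-processing is required to be \emph{monotone}. The proof is a short log-concavity argument, and it covers all $\delta\in(0,1)$. The constant in the variance bound is optimal, and the monotone class cannot be enlarged to allow cells made of two intervals.
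\end{abstract}

\section{Introduction}

A privacy guarantee should remain valid whatever is later done with the released data. Let $X$ be a secret and let $Y$ be the output of a mechanism applied to it. \emph{Pointwise maximal leakage} (PML)~\cite{pml,pmlgen} assigns to each outcome $y$ a number $\ell(X\to y)$, the largest value of the information density at that outcome. For the \emph{Gaussian mechanism} $Y=X+N$ with an unbounded secret, this number has no uniform bound. One therefore asks for a bound that fails with probability at most $\delta$.

Such a bound can be destroyed by passing from $Y$ to a function of $Y$~\cite{pml}. The \emph{PML envelope} $\varepsilon_c(\delta)$ of Saeidian, Pinz\'on and Palamidessi~\cite{env} accounts for this by taking the worst case over all post-processings. Saeidian~\cite{source} studied its restriction $\varepsilon_d(\delta)$ to deterministic post-processings, and stated that
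\begin{equation}\label{eq:claim}
\varepsilon_d(\delta)=\log\frac{2}{\delta}
\end{equation}
for the Gaussian mechanism with noise variance $\sigma_N^2$ in two settings. In \cite[Thm.~2]{source}, the secret is $\cN(0,\sigma_X^2)$ with $\sigma_X^2\le3\sigma_N^2$, and $\delta<1/2$. In \cite[Thm.~3]{source}, the secret is centered and has full support, the density of $Y$ is strictly monotone in both tails, $\delta$ is sufficiently small, and
\begin{equation}\label{eq:var}
\Var[X\mid Y=y]\le\tfrac34\sigma_N^2\quad\text{for all }y\in\bR.
\end{equation}

\textbf{Contributions.} We do not prove \eqref{eq:claim}, because it fails in both settings. We disprove it and give a short proof of a corrected statement.
\begin{itemize}
\item For every unbounded secret, $\varepsilon_d(\delta)=\varepsilon_c(\delta)=\infty$ for all $\delta\in(0,1)$. Finite quantizers whose cells are unions of two intervals already show this (Theorem~\ref{thm:inf}).
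\item For a Gaussian secret, the envelope over monotone post-processings equals $\log\frac2\delta$ if and only if $\sigma_X^2\le3\sigma_N^2$ (Theorem~\ref{thm:gauss}).
\item For a general secret with full support, \eqref{eq:var} alone implies that the monotone envelope equals $\log\frac2\delta$ for all $\delta\in(0,1)$ (Theorem~\ref{thm:main}).
\end{itemize}

\textbf{Related works.} The closest work is~\cite{source}. The value $\log\frac2\delta$, the condition \eqref{eq:var}, the two-tail quantizer attaining that value, and the application to strongly log-concave priors all come from there. Our proofs do not rely on its lemmas. We know of no earlier correction or alternative proof of its theorems; the general theory in~\cite{env} concerns finite alphabets.

Our counterexample merges rare, revealing outcomes with common ones. This device appears in \cite[Ex.~7]{pml} and \cite[Ex.~1]{env}, where it shows that tail bounds on PML are not preserved by post-processing. The positive result uses two classical ideas: the variance identity of Hatsell and Nolte~\cite{hn}, which is also used in~\cite{source}, and the comparison of distributions through crossings of their densities~\cite{kn}. See~\cite{gmpp} for recent uses of crossings with log-concave laws. The resulting comparison with a Gaussian is in the spirit of Caffarelli's contraction theorem~\cite{caf}, which we do not need.

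\section{Background}

\textbf{Notation.} Throughout, $Y=X+N$, where $N\sim\cN(0,\sigma_N^2)$ is independent of the real random variable $X$. We write $f_Y$ and $F_Y$ for the density and distribution function of $Y$, and $\varphi$ for the standard Gaussian density. The density $f_Y$ is smooth and positive. Intervals may be unbounded or consist of one point. The \emph{cells} of a function $h$ are the nonempty sets $h^{-1}(z)$.

We use the same definitions as~\cite{source}. For a post-processing $Z$ of $Y$, the PML of an outcome $z$ is~\cite{pmlgen}
\begin{equation*}
\ell(X\to z)=\log\esssup_{P_X}\frac{dP_{X\mid Z=z}}{dP_X}.
\end{equation*}
If $Z=h(Y)$ and the cell $\cE=h^{-1}(z)$ has positive probability, Bayes' rule turns this into
\begin{equation}\label{eq:event}
\ell(X\to\cE)=\log\sup_{x\in\supp(P_X)}\frac{P_{Y\mid X=x}(\cE)}{P_Y(\cE)}.
\end{equation}
For an outcome of $Y$ itself, it becomes
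\begin{equation}\label{eq:point}
\ell(X\to y)=\log\sup_{x\in\supp(P_X)}\frac{f_{Y\mid X=x}(y)}{f_Y(y)}.
\end{equation}
In both formulas the essential supremum is a supremum over the support, since the numerator is continuous in $x$.

The \emph{PML $\delta$-quantile} of $Z$ is
\begin{equation*}
\bar\varepsilon_Z(\delta)=\sup\bigl\{t\ge0:\bP\{\ell(X\to Z)>t\}\ge\delta\bigr\},
\end{equation*}
with $\sup\emptyset=0$. The envelope $\varepsilon_c(\delta)$ is the supremum of $\bar\varepsilon_Z(\delta)$ over all Markov chains $X-Y-Z$. The deterministic envelope is
\begin{equation*}
\varepsilon_d(\delta)=\sup_{h\text{ measurable}}\bar\varepsilon_{h(Y)}(\delta)\le\varepsilon_c(\delta).
\end{equation*}

\section{Deterministic PML Envelope of the Gaussian Mechanism}

By \eqref{eq:event}, a cell of small probability leaks heavily as soon as one value of the secret makes it likely. An unbounded secret supplies arbitrarily many such cells, and together they can cover the line.

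\begin{theorem}\label{thm:inf}
Suppose $\supp(P_X)$ is unbounded. For every integer $m\ge2$ there is a map $h:\bR\to\{1,\dots,m\}$ such that each cell is a union of two intervals, has probability $1/m$, and has leakage greater than $\log(2m/3)$. Consequently,
\begin{equation*}
\varepsilon_d(\delta)=\varepsilon_c(\delta)=\infty\quad\text{for all }\delta\in(0,1).
\end{equation*}
\end{theorem}

\begin{IEEEproof}
After a reflection, we may assume that the support is unbounded above. Choose $c$ with $P_Y(c,\infty)<1/m$. Choose $x_1,\dots,x_m\in\supp(P_X)$ with $x_1>c+\sigma_N$ and $x_{j+1}>x_j+2\sigma_N$. Partition $(c,\infty)$ into intervals $\cI_1,\dots,\cI_m$ with $\cI_j\supset[x_j-\sigma_N,x_j+\sigma_N]$.

The numbers $1/m-P_Y(\cI_j)$ are positive and sum to $P_Y(-\infty,c]$. Since $F_Y$ is continuous, we can partition $(-\infty,c]$ into intervals $\cJ_1,\dots,\cJ_m$ with these probabilities. Let $h=j$ on $\cE_j=\cI_j\cup\cJ_j$. Then $P_Y(\cE_j)=1/m$, while
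\begin{equation*}
P_{Y\mid X=x_j}(\cE_j)\ge\bP\{|N|\le\sigma_N\}=0.68\ldots>\tfrac23.
\end{equation*}
By \eqref{eq:event}, every outcome leaks more than $\log(2m/3)$. Hence $\bar\varepsilon_{h(Y)}(\delta)\ge\log(2m/3)$ for all $\delta\in(0,1)$, and $m$ is arbitrary.
\end{IEEEproof}

For example, let $X$ and $N$ be standard Gaussian. Then $Y\sim\cN(0,2)$ and the posterior variance is $1/2$, so the hypotheses of both \cite[Thm.~2]{source} and \cite[Thm.~3]{source} hold. At $\delta=0.1$, formula \eqref{eq:claim} gives $\log20$. With $m=300$, however, the leakage exceeds $\log200$ with probability one.

The argument in~\cite{source} fails at the step that treats three high-leakage events. It takes two of them to be the tails of $Y$, because a tail has the largest leakage among events of its probability. This confines the third event to a bounded interval. But the quantity to be maximized is the \emph{smallest} of the three leakages, and for that purpose it is better to share a tail among the events. Indeed, repeat the construction above with three cells of probability $\delta/3$ each, and send the rest of the line to a fourth symbol. All three cells then leak more than $\log\frac{2/3}{\delta/3}=\log\frac2\delta$.

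\section{Monotone PML Envelope of the Gaussian Mechanism}

The post-processings that the argument in~\cite{source} goes on to compare cut the line into consecutive intervals. This suggests the definition
\begin{equation*}
\emon(\delta)=\sup_{h:\bR\to\bR\text{ monotone}}\bar\varepsilon_{h(Y)}(\delta).
\end{equation*}
The class includes the identity, rounding, clipping and, up to relabeling, every quantizer with interval cells.

\subsection{Properties of the Gaussian Mechanism}

Suppose $\supp(P_X)=\bR$. For a half-line $\cE$, the numerator in \eqref{eq:event} has supremum one, so
\begin{equation}\label{eq:half}
\ell(X\to\cE)=\log\frac1{P_Y(\cE)}.
\end{equation}
The three-level quantizer whose two outer cells have probability $\delta/2$ each therefore gives
\begin{equation}\label{eq:lower}
\emon(\delta)\ge\log\frac2\delta,\quad\delta\in(0,1).
\end{equation}

For the upper bound, define
\begin{gather*}
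g(u)=\frac1{\sigma_N}\varphi\Bigl(\frac{u}{2\sigma_N}\Bigr),\quad u\in\bR,\\
G(s)=\int_0^s g(u)\,du=\bP\{|N|\le s/2\},\quad s\in[0,\infty].
\end{gather*}
Note that $g$ integrates to one on each of $(-\infty,0)$ and $(0,\infty)$. The noise density is symmetric and unimodal, so for all $x,y\in\bR$ and every interval $\cI$ of length $s$,
\begin{equation}\label{eq:noise}
f_{Y\mid X=x}(y)\le g(0),\qquad P_{Y\mid X=x}(\cI)\le G(s).
\end{equation}
The first lemma gives matching lower bounds for $P_Y$, up to the factor
\begin{equation*}
q(y)=\min\{F_Y(y),\,1-F_Y(y)\}.
\end{equation*}

\begin{lemma}\label{lem:cross}
Suppose \eqref{eq:var} holds. For all $y\in\bR$ and $s\in[0,\infty]$, we have $f_Y(y)\ge q(y)g(0)$ and
\begin{equation*}
\min\{P_Y(y-s,y),\,P_Y(y,y+s)\}\ge q(y)G(s).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:cross}.
\end{IEEEproof}

Dividing \eqref{eq:noise} by these estimates bounds the leakage of a cell in terms of any one of its points. The bound does not depend on $h$, so no optimization over post-processings is needed.

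\begin{lemma}\label{lem:dom}
Suppose \eqref{eq:var} holds, and let $Z=h(Y)$ with $h$ monotone. Then
\begin{equation}\label{eq:dom}
\ell(X\to Z)\le\log\frac1{q(Y)}\quad\text{almost surely.}
\end{equation}
In particular, $\bar\varepsilon_Z(\delta)\le\log\frac2\delta$ for all $\delta\in(0,1)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:dom}.
\end{IEEEproof}

\subsection{Gaussian Secret}

For a Gaussian secret, the threshold found in~\cite{source} is exactly the right one for the monotone envelope.

\begin{theorem}\label{thm:gauss}
Let $X\sim\cN(0,\sigma_X^2)$ with $\sigma_X>0$, and let $\delta\in(0,1)$. If $\sigma_X^2\le3\sigma_N^2$, then $\emon(\delta)=\log\frac2\delta$. Otherwise, $\emon(\delta)>\log\frac2\delta$.
\end{theorem}

\begin{IEEEproof}
Put $\sigma_Y^2=\sigma_X^2+\sigma_N^2$. The posterior variance is $\sigma_X^2\sigma_N^2/\sigma_Y^2$, so \eqref{eq:var} is equivalent to $\sigma_X^2\le3\sigma_N^2$. The first assertion follows from \eqref{eq:lower} and Lemma~\ref{lem:dom}.

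Now let $\sigma_X^2>3\sigma_N^2$, that is, $\sigma_Y^2>4\sigma_N^2$. Choose $a>0$ with $P_Y(a,\infty)=\delta/2$. As $s\to\infty$,
\begin{gather*}
\log P_Y(a+s,\infty)\sim-\frac{s^2}{2\sigma_Y^2},\\
\log(1-G(s))\sim-\frac{s^2}{8\sigma_N^2}.
\end{gather*}
We can thus fix a large $s$ with $P_Y(a+s,\infty)>\frac\delta2(1-G(s))$, or equivalently $P_Y(a,a+s)<\frac\delta2G(s)$. Taking $x=a+s/2$ in \eqref{eq:event} shows that $(a,a+s)$ leaks more than $\log\frac2\delta$. By \eqref{eq:half}, so does $(a+s,\infty)$, and by symmetry so do the reflections of these two intervals. They are the four outer cells of the quantizer with thresholds $\pm a$ and $\pm(a+s)$, and their total probability is $\delta$. The PML $\delta$-quantile of this quantizer therefore exceeds $\log\frac2\delta$.
\end{IEEEproof}

\subsection{General Unbounded Secret}

The next result is the corrected form of \cite[Thm.~3]{source}. It restricts the post-processing, but it needs neither small $\delta$ nor a separate assumption on the tails of $f_Y$.

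\begin{theorem}\label{thm:main}
Suppose $\supp(P_X)=\bR$ and $\Var[X\mid Y=y]\le\frac34\sigma_N^2$ for all $y\in\bR$. Then
\begin{equation*}
\emon(\delta)=\log\frac2\delta\quad\text{for all }\delta\in(0,1).
\end{equation*}
The constant $\frac34$ cannot be replaced by a larger one.
\end{theorem}

\begin{IEEEproof}
The lower bound is \eqref{eq:lower} and the upper bound is Lemma~\ref{lem:dom}. Any larger constant would admit a Gaussian secret with $\sigma_X^2>3\sigma_N^2$, for which the formula fails by Theorem~\ref{thm:gauss}.
\end{IEEEproof}

The application to strongly log-concave priors in \cite[Cor.~1]{source} carries over with the same deduction. It uses the following case of the Brascamp--Lieb inequality~\cite{bl}: a probability density $e^{-\gamma}$ on $\bR$ with $\gamma\in C^2(\bR)$ and $\gamma''\ge\kappa>0$ has variance at most $1/\kappa$.

\begin{cor}
Let $X$ have density $e^{-\theta}$, where $\theta\in C^2(\bR)$ and $\theta''\ge1/(3\sigma_N^2)$. Then $\emon(\delta)=\log\frac2\delta$ for all $\delta\in(0,1)$.
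\end{cor}

\begin{IEEEproof}
The posterior density given $Y=y$ is $e^{-\gamma}$ with $\gamma''=\theta''+1/\sigma_N^2\ge4/(3\sigma_N^2)$. Hence \eqref{eq:var} holds, and Theorem~\ref{thm:main} applies.
\end{IEEEproof}

\section{Discussion and Conclusions}

We close with three remarks. First, the upper bound in Theorem~\ref{thm:main} rests on one fact: under \eqref{eq:var}, every translate of $f_Y$ divided by $g$ is log-concave. This replaces the bathtub principle, the Taylor expansions, the differential equations, the merging of cells and the martingale limit used in~\cite{source}. It also explains the constant, since $\frac34=1-\frac14$ and $g$ has twice the width of the noise density.

Second, the restriction to monotone maps is a real loss. By Theorem~\ref{thm:inf}, allowing two intervals per cell already makes the envelope infinite. Theorem~\ref{thm:main} thus protects against rounding and thresholding, but not against arbitrary processing.

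Third, the unrestricted envelopes of the Gaussian mechanism are finite exactly when the secret is bounded. One direction is Theorem~\ref{thm:inf}. The other follows from the argument of \cite[Thm.~3]{env}. If $|X|\le A$ and $X-Y-Z$, the posterior given $Z$ is a mixture of posteriors given $Y$, so
\begin{align*}
\bE\bigl[e^{\ell(X\to Z)}\bigr]&\le\bE\bigl[e^{\ell(X\to Y)}\bigr]\\
&\le\int_\bR\sup_{|x|\le A}f_{Y\mid X=x}(y)\,dy=1+2Ag(0).
\end{align*}
Markov's inequality then gives $\varepsilon_c(\delta)\le\log\frac{1+2Ag(0)}{\delta}$. We do not determine the exact envelope in this case.

\appendices
\section{Properties of the Gaussian Mechanism}

\subsection{Proof of Lemma~\ref{lem:cross}}\label{app:cross}

Write
\begin{equation*}
f_Y(y)=\frac1{\sigma_N}\varphi\Bigl(\frac y{\sigma_N}\Bigr)\,
\bE\Bigl[\exp\Bigl(\frac{yX}{\sigma_N^2}-\frac{X^2}{2\sigma_N^2}\Bigr)\Bigr].
\end{equation*}
The expectation is a Laplace transform that is finite for all $y$. The second derivative of its logarithm is the variance of $X/\sigma_N^2$ under the tilted law, which is the posterior. This gives the Hatsell--Nolte identity, and with \eqref{eq:var},
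\begin{equation*}
(\log f_Y)''(y)=\frac{\Var[X\mid Y=y]}{\sigma_N^4}-\frac1{\sigma_N^2}\le-\frac1{4\sigma_N^2}.
\end{equation*}

Fix $y$, and put $q=q(y)$ and $r(u)=f_Y(y+u)/g(u)$. Since $(\log g)''=-1/(4\sigma_N^2)$, the function $r$ is log-concave. Hence $\cS=\{u\in\bR:r(u)\ge q\}$ is an interval. The averages of $r$ against $g$ on the two half-lines are
\begin{equation*}
\int_{-\infty}^0rg=F_Y(y)\ge q,\qquad\int_0^\infty rg=1-F_Y(y)\ge q.
\end{equation*}
So $\cS$ meets both half-lines, and therefore contains $0$. This is the inequality $f_Y(y)\ge q\,g(0)$.

Let $0\le s<\infty$. If $s\in\cS$, then $r\ge q$ on $[0,s]$, and
\begin{equation*}
P_Y(y,y+s)=\int_0^srg\ge q\,G(s).
\end{equation*}
If $s\notin\cS$, then $r<q$ on $[s,\infty)$, and
\begin{align*}
P_Y(y,y+s)&=\int_0^\infty rg-\int_s^\infty rg\\
&\ge q-q\,(1-G(s))=q\,G(s).
\end{align*}
The same argument applied to $u\mapsto r(-u)$ bounds $P_Y(y-s,y)$. For $s=\infty$, both bounds hold by the definition of $q$.

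\subsection{Proof of Lemma~\ref{lem:dom}}\label{app:dom}

Let $y\in\bR$, and let $\cI$ be the cell of $h$ containing $y$. It is an interval because $h$ is monotone.

If $\cI$ has positive length, split it at $y$ into two intervals of lengths $s_1,s_2\in[0,\infty]$. Apply \eqref{eq:noise} and Lemma~\ref{lem:cross} to each piece. For every $x$, we get
\begin{equation*}
P_{Y\mid X=x}(\cI)\le G(s_1)+G(s_2)\le\frac{P_Y(\cI)}{q(y)}.
\end{equation*}
By \eqref{eq:event}, $\ell(X\to\cI)\le\log(1/q(y))$.

There are at most countably many cells of positive length. Outside their union, $h$ is strictly monotone and has a measurable inverse. There, the posterior given $Z=h(y)$ is the posterior given $Y=y$, for almost every $y$. By \eqref{eq:point}, \eqref{eq:noise} and Lemma~\ref{lem:cross}, its leakage is at most
\begin{equation*}
\log\frac{g(0)}{f_Y(y)}\le\log\frac1{q(y)}.
\end{equation*}
This proves \eqref{eq:dom}.

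Finally, $F_Y(Y)$ is uniform on $(0,1)$, so
\begin{equation*}
\bP\{\ell(X\to Z)>t\}\le\bP\{q(Y)<e^{-t}\}\le2e^{-t}.
\end{equation*}
The right-hand side is less than $\delta$ whenever $t>\log\frac2\delta$. Hence $\bar\varepsilon_Z(\delta)\le\log\frac2\delta$.

\end{document}
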